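# On Resilient Control under Denial-of-Service without Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear plants whose actuator holds the last received input during Denial-of-Service (DoS) attacks of bounded average frequency and duration. Finite escape times are allowed. For plants whose linearization is controllable along constant-input solutions, we give a necessary and sufficient condition for tolerating every DoS level with duty cycle below one, globally and with state and input bounds independent of that level. We then classify integrator chains of any order closed by one monotone superlinear polynomial with nonvanishing derivative. If there are at least as many inputs as unstable eigenvalues at the origin, every DoS level can be tolerated. Otherwise, one arbitrarily short outage causes finite escape from an open set of initial states, whatever the controller. The positive results assume an exact model, noise-free state measurements, acknowledgments, known DoS bounds and delivery of the first packet. The sampling period depends on the DoS bounds and on the size of the initial state.

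## I. Introduction

When a feedback loop is closed over a network, an adversary can open it by blocking transmissions. A simple actuator then keeps applying the last value it received. A linear plant diverges at most exponentially in the meantime, and the damage can be repaired later. A nonlinear plant may reach infinity before communication resumes. Bounding the length of the outages does not remove this danger, because escape times can tend to zero as the state grows.

De Persis and Tesi [1] proved stability of nonlinear sample-and-hold loops under DoS from an input-to-state stability (ISS) property, a growth condition that excludes finite escape, and a bound on the fraction of jammed time. They raised the removal of the growth condition as a further problem. The now standard attack model, which bounds frequency and duration on every time window, is due to [2], and the nonlinear analysis was continued in [3].

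For linear plants, a predictor at the actuator attains the best possible DoS bound [4], and deadbeat control under DoS is used in [5]. For nonlinear plants, [6] gives local results by linearization and [7] gives bit rates sufficient for stabilization. Global stabilization from sparse measurements is obtained in [8] for forward complete plants. To our knowledge, no result decides whether a plant with finite escape times and a hold actuator can be globally stabilized under DoS.

We address this question for exactly known plants with noise-free state measurements, in the framework of Section II. Call a plant *fully resilient* if it can be globally stabilized against each DoS level of the model in [2], with state and input bounds common to all levels. The results are the following.

i) If the linearization is controllable along constant-input solutions, the only obstruction to full resilience is a *trap*, a set defined by the constant-input flows alone (Theorems 1 and 2). No ISS property, growth condition or forward completeness is assumed.

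ii) For a family of polynomial chains of arbitrary order, with arbitrarily placed inputs, resilience is all or nothing (Theorem 3). The plant is fully resilient if it has at least as many inputs as unstable eigenvalues. Otherwise no controller withstands even one short outage globally.

For example, the plant
$$y^{(n)}=\sigma(y+y^3)+u,\qquad \sigma=\pm1,$$
is feedback linearizable for every $n$. It is fully resilient when $\sigma=1$ and $n\le4$, or $\sigma=-1$ and $n\le2$. In all other cases, no outage of positive length can be tolerated globally.

Several tools are borrowed. Traps adapt Conley's trapping regions [9] to a game. The link between chains and controllability is developed in [10], backward set recursions go back to [11], and slow motion along steady states is used in [12]. For the polynomial chains we use the sign-change structure of cyclic systems [13], [14], domination arguments [18], [19] and Ważewski's principle (see [9]). Blow-up in higher-order Emden–Fowler equations is a classical subject [15], and our reflection argument extends one used for fourth-order equations in [16], [17].

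Section II states the problem and Section III constructs a tracking logic. Section IV gives the general characterization, and Section V treats the polynomial chains. Section VI concludes. The lemmas are proved in the Appendix.

## II. Framework and problem overview

Consider the plant
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with $f$ smooth and $f(0,0)=0$. We write $\psi(t,x,u)$ for the solution from $x$ under the constant input $u$, and call it a *held solution*. It need not exist for all $t\ge0$. The closed ball of radius $r$ about the origin is $B_r$.

A DoS signal is a finite or infinite sequence of disjoint intervals
$$H_j=\{h_j\}\cup[h_j,h_j+\tau_j[,\qquad 0<h_0<h_1<\cdots,\quad \tau_j\ge0,$$
during which transmissions fail. The condition $h_0>0$ lets the first packet through. Without it, the plant could escape before receiving any input.

Let $N(s,t)$ be the number of $h_j$ in $[s,t]$, and let $|\Xi(s,t)|$ be the length of the jammed part of $[s,t]$. A *DoS level* is a tuple $\theta=(\eta,\tau_D,\kappa,\tau)$ with $\eta,\kappa\ge0$, $\tau_D>0$ and $\tau>1$. Following [2], $\mathcal D(\theta)$ is the class of signals such that
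$$N(s,t)\le\eta+\frac{t-s}{\tau_D},\qquad |\Xi(s,t)|\le\kappa+\frac{t-s}{\tau} \tag{2}$$
for all $0\le s\le t$. The duty cycle $1/\tau$ may be arbitrarily close to one.

A *control logic* is any deterministic causal rule that selects transmission times $0=t_0<t_1<\cdots$, without finite accumulation points, and the input values to be sent. It may use the past of the state and the acknowledgments of earlier packets. The actuator applies the last value received.

**Definition 1.** A logic *tolerates* $\theta$ if there is a $\mathcal{KL}$ function $\beta$ such that, for every initial state and every signal in $\mathcal D(\theta)$, the solution exists for all $t\ge0$ and satisfies $\|x(t)\|\le\beta(\|x(0)\|,t)$. □

**Definition 2.** The plant is *fully resilient* if there is a function $R(\cdot)$ with the following property. Every $\theta$ is tolerated by some logic under which, for all signals in $\mathcal D(\theta)$ and all $r>0$,
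$$\|x(0)\|\le r\quad\Longrightarrow\quad \|x(t)\|,\ \|u(t)\|\le R(r)\ \text{ for all }t\ge0 .$$ □

Thus a stronger attacker may slow convergence, but cannot force ever larger transients. The double integrator, for instance, is not fully resilient, since every held solution starting with nonzero velocity is unbounded.

The positive results use one assumption on the plant.

**Assumption 1.** The linearization of (1) along any held solution is controllable on every interval $[0,t]$, $t>0$, on which that solution is defined. □

**Remark 1.** Controllability of the linearization is preserved by changes of coordinates and regular static feedback. Hence Assumption 1 holds for all globally feedback linearizable plants, including fully actuated robots and strict-feedback systems with nonvanishing gains. □

## III. A preparatory analysis

We show here that, under any DoS level, a state close enough to a held solution can be brought exactly onto it in bounded time.

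### A. DoS attacks

Given $T_f>0$, we call the closed intervals $[iT_f,(i+1)T_f]$, $i\in\mathbb N$, *frames*.

**Lemma 1.** *For every $\theta$ there are $T_f>0$ and an integer $\ell\ge1$ such that, for every signal in $\mathcal D(\theta)$, any $\ell$ consecutive frames include one that is free of DoS.*

We set $T:=\ell T_f$.

### B. Tracking logic

Fix compact sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$, each containing the origin.

**Lemma 2.** *Let Assumption 1 hold and let $T_f>0$. There are an integer $q\ge1$ and constants $\delta_0>0$ and $L\ge L_1\ge1$ with the following properties. Let $\bar x(\cdot)$ be a held solution with input $\bar u\in\mathcal U$ that lies in $\mathcal X$ on $[0,T_f]$, and let $\|x(0)-\bar x(0)\|\le d\le\delta_0$.*

*(a) Some input with $\|u-\bar u\|_\infty\le L_1d$, constant on each of $q$ equal subintervals, gives $x(T_f)=\bar x(T_f)$.*

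*(b) Under every input with $\|u-\bar u\|_\infty\le L_1d$, the solution exists on $[0,T_f]$ and $\|x-\bar x\|_\infty\le Ld$.*

Put $\Delta:=T_f/q$. The logic operates in *stages*. A stage begins with a successful transmission at a frame boundary $s$. It has a reference $\bar x(t)=\psi(t-s,\bar x(s),\bar u)$, with $\bar u\in\mathcal U$, that lies in $\mathcal X$ on $[s,s+T]$. The rules are:

i) At the start of each frame, the controller computes the $q$ values of Lemma 2(a). It sends them one by one, at intervals of length $\Delta$.

ii) The stage ends at the first frame boundary $s'>s$ at which $x(s')=\bar x(s')$ and the channel is free.

Rule ii) can be implemented causally. Whenever the state is on the reference at a boundary later than $s$, the controller sends the first value of the next stage. If the packet is acknowledged, the next stage has begun. If it is lost, it has no effect and the current stage continues.

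Suppose that $d:=\|x(s)-\bar x(s)\|\le L^{-\ell}\delta_0$. The applied input is always a value computed during the current stage. By Lemma 2 and induction, the state and input errors in the $i$-th frame are at most $L^id$, for $i\le\ell$, whichever packets are lost. By Lemma 1, one of the first $\ell$ frames is free of DoS, endpoints included. The stage ends no later than that frame does. Therefore
$$s'\le s+T,\qquad x(s')=\bar x(s'),\qquad \|x-\bar x\|,\ \|u-\bar u\|\le L^\ell d\ \text{ on }[s,s'[. \tag{3}$$

The controller can thus make small jumps between held solutions, while the attacker decides how long each of them is followed.

## IV. Traps and full resilience

The next definition describes the sets that such jumps cannot leave for good.

**Definition 3.** A compact set $\mathcal C\subset\mathcal X\setminus\{0\}$ is a *trap* for $(\mathcal X,\mathcal U)$ if, for every $(x,u)\in\mathcal C\times\mathcal U$, there is $t>0$ such that
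$$\psi(t,x,u)\in\Omega:=(\mathbb R^n\setminus\mathcal X)\cup\operatorname{int}_{\mathcal X}\mathcal C .$$
Here $\operatorname{int}_{\mathcal X}$ denotes the interior relative to $\mathcal X$. □

The set $\Omega$ is open in $\mathbb R^n$. By compactness, there are $\varepsilon_{\mathcal C},T_{\mathcal C}>0$ such that
$$\operatorname{dist}(x,\mathcal C)\le\varepsilon_{\mathcal C},\ u\in\mathcal U\quad\Longrightarrow\quad\psi(t,x,u)\in\Omega\ \text{ for some }t\in\,]0,T_{\mathcal C}]. \tag{4}$$

**Theorem 1.** *Let $\mathcal X_0\subset\mathcal X$ be compact.*

*(a) Let Assumption 1 hold, and suppose that no trap meets $\mathcal X_0$. For every $\theta$ and $\delta>0$ there are positive constants $\Delta,T_*,\varepsilon,L_*$ and a logic that transmits only at multiples of $\Delta$, such that for all $x(0)\in\mathcal X_0$ and all signals in $\mathcal D(\theta)$:*

- *$x(t)$ and $u(t)$ remain within distance $\delta$ of $\mathcal X$ and $\mathcal U$, respectively;*
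- *$x(t)=0$ for $t\ge T_*$;*
- *if $\|x(0)\|<\varepsilon$, then $\|x(t)\|\le L_*\|x(0)\|$ for all $t\ge0$.*

*(b) For every trap $\mathcal C$ there is a level $\theta$ with the following property. For every logic and every $x(0)\in\mathcal C$, some signal in $\mathcal D(\theta)$ either drives $(x,u)$ out of $\mathcal X\times\mathcal U$ or returns $x$ to $\mathcal C$ at arbitrarily large times.*

*Proof.* (a) Take the constants of Section III, and choose $\varepsilon>0$ with $L^\ell\varepsilon\le\min\{\delta,\delta_0\}$. Let $\mathcal G_0:=\{0\}$. Let $\mathcal G_{j+1}$ be the set of $x\in\mathcal X$ for which some $u\in\mathcal U$ satisfies
$$\psi(t,x,u)\in\mathcal X,\qquad \operatorname{dist}(\psi(t,x,u),\mathcal G_j)<\varepsilon\qquad\text{for all }t\in[0,T]. \tag{5}$$
Since $f(0,0)=0$, these sets increase with $j$. Denote their union by $\mathcal G$.

We claim that
$$\mathcal C:=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal G)\ge\varepsilon/2\}$$
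is a trap, possibly empty. Let $(x,u)\in\mathcal C\times\mathcal U$. Suppose the held solution stays in $\mathcal X$, at distance less than $\varepsilon$ from $\mathcal G$, throughout $[0,T]$. This compact arc is covered by the increasing open $\varepsilon$-neighborhoods of the $\mathcal G_j$, hence by one of them. Then $x\in\mathcal G$, a contradiction. So the solution leaves $\mathcal X$ or reaches distance at least $\varepsilon$ from $\mathcal G$. In both cases it meets $\Omega$. As $\Omega$ is open, it does so at a positive time, which proves the claim.

By hypothesis, $\mathcal X_0\cap\mathcal C=\emptyset$. By compactness, $\mathcal X_0$ lies in the open $\varepsilon$-neighborhood of some $\mathcal G_{j_*}$.

At time $0$, take the least $j$ with $\operatorname{dist}(x(0),\mathcal G_j)<\varepsilon$ and start a stage of index $j$. For $j\ge1$, its reference starts at a point of $\mathcal G_j$ at distance less than $\varepsilon$ from the state, and uses the input provided by (5). For $j=0$, the reference and its input are zero.

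By (3) and (5), a stage of index $j\ge1$ ends at distance less than $\varepsilon$ from $\mathcal G_{j-1}$. A stage of index $j-1$ can therefore follow. A stage of index $0$ ends at the origin, and repeating it keeps $x$ and $u$ at zero. The assertions follow from (3), with $T_*=(j_*+1)T$ and $L_*=L^\ell$.

(b) Put $t_{\rm f}:=\varepsilon_{\mathcal C}/(1+\max_{\mathcal X\times\mathcal U}\|f\|)$. With the state in $\mathcal C$, the attacker leaves the channel free for a time $t_{\rm f}$. Unless $(x,u)$ has left $\mathcal X\times\mathcal U$, the state is then within $\varepsilon_{\mathcal C}$ of $\mathcal C$. The attacker jams for the time given by (4), after which the state is outside $\mathcal X$ or back in $\mathcal C$. The cycle is repeated as long as the constraints hold.

The attacks last at most $T_{\mathcal C}$ and are separated by gaps of length $t_{\rm f}$. Hence (2) holds with $\theta=(1,\,t_{\rm f},\,t_{\rm f},\,1+t_{\rm f}/T_{\mathcal C})$. □

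The margin $\delta$ between the two parts disappears in the global statement.

**Theorem 2.** *Under Assumption 1, the plant (1) is fully resilient if and only if, for every $r>0$, there is $R\ge r$ such that no trap for $(B_R,B_R)$ meets $B_r$.*

*Proof.* Necessity follows from Theorem 1(b), because a trap is bounded away from the origin.

For sufficiency, fix $\theta$. For each integer $r\ge1$, apply Theorem 1(a) with $\mathcal X_0=B_r$ and $\delta=1$. At time $0$, select the logic for the least such $r\ge\|x(0)\|$. The resulting state and input bounds do not depend on $\theta$. Uniformly over $\mathcal D(\theta)$, the origin is stable, and solutions from each ball are bounded and reach the origin in bounded time. These properties give a $\mathcal{KL}$ estimate. □

The following test excludes traps. Call $(x,u)\in\mathcal X\times\mathcal U$ a *periodic pair* if its held solution is periodic or constant and stays in $\mathcal X$.

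**Lemma 3.** *Let $\mathcal P$ be a connected set of periodic pairs containing $(0,0)$. Suppose that the held solution from $(x,u)\in\mathcal X\times\mathcal U$ stays in $\mathcal X$ for all $t\ge0$, and has an $\omega$-limit point $z$ with $(z,u)\in\mathcal P$. Then $x$ belongs to no trap.*

In particular, every plant $\dot x=F(x)+u$ with $F$ smooth and $F(0)=0$ is fully resilient, however fast $F$ grows. It suffices to take $\mathcal P=\{(x,-F(x)):x\in B_r\}$.

**Remark 2.** Slow convergence can be unavoidable. Consider $\dot x=x+x^3+u$ at a state $x\ne0$ with velocity $v\ne0$. If the input is held, the distance $z$ travelled satisfies $\dot z\ge|v|+\max\{3x^2z/4,\ z^3/4\}$. Splitting the integral of $dz/\dot z$ at $z=|x|$ bounds the escape time by
$$\frac4{3x^2}\ln\Big(1+\frac{3|x|^3}{4|v|}\Big)+\frac2{x^2}.$$
If an outage of length $D\ge4/x^2$ may begin at that moment, survival requires
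$$|v|\le5|x|^3e^{-3Dx^2/4}. \tag{6}$$
This restriction applies even if no attack ever occurs.

It also explains why (2) is imposed on every window. In [1], duration is bounded only on the windows $[0,t]$. An attacker who has been idle until time $t$ may then take $D=\kappa+t/\tau$. For $\kappa>0$ and large $|x(0)|$, integrating (6) shows that the attack-free solution never moves by as much as one unit. Under that model, even this scalar plant cannot be globally stabilized. □

## V. Finite escape times

We now decide resilience for the chains
$$\dot x_i=x_{i+1}+u_i\quad(i<n),\qquad \dot x_n=\sigma g(x_1)+u_n . \tag{7}$$
Here $\sigma=\pm1$, and $g$ is a real polynomial of degree $p\ge3$ with $g(0)=0$ and $g'>0$ on $\mathbb R$. In particular, $p$ is odd. The inputs are the $u_i$ with $i$ in a set $I\subset\{1,\dots,n\}$ of cardinality $m\ge1$. The other $u_i$ are zero.

Let $\nu$ be the number of eigenvalues with positive real part of the linearization at the origin. Equivalently, $\nu$ counts the roots of $\lambda^n=\sigma$ in the open right half-plane. These roots are equally spaced and symmetric under conjugation, so
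$$\nu\in\{\lceil n/2\rceil-1,\ \lceil n/2\rceil\},\qquad \sigma=(-1)^{\nu-1}. \tag{8}$$

**Theorem 3.** *Consider the plant (7).*

*(a) If $m\ge\nu$, it is fully resilient.*

*(b) If $m<\nu$, then for every $\kappa>0$ there is an open ball of states from which every held solution, whatever its input, escapes in time less than $\kappa$. For every logic and every initial state in this ball, a suitable single DoS interval of length $\kappa$ causes finite escape. In particular, no level with $\eta\ge1$ and $\kappa>0$ is tolerated.*

For these plants, tolerating one level with $\eta\ge1$ and $\kappa>0$ is therefore equivalent to tolerating all levels with common bounds. The location of the inputs plays no role. Taking $m=1$ in (8) gives the example of the Introduction.

Two cases are immediate. For $n=1$ the plant is fully actuated. For $n=2$ and $\sigma=-1$, all solutions with $u=0$ are periodic, and Lemma 3 applies to the sublevel sets of the energy. In the lemmas below we may thus assume $1\le\nu\le n-1$.

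Along a held solution, $y:=x_1$ satisfies
$$y^{(n)}=\sigma g(y)+c,\qquad w:=(y',\dots,y^{(n)})=\dot x, \tag{9}$$
with $c=u_n$. We regard $c$ as free, so solutions of (9) are parametrized by $(y(0),w(0))\in\mathbb R^{n+1}$. At a given state, choosing the input amounts to choosing $w_i(0)$ for $i\in I$. A solution is called bounded if $(y,w)$ is bounded.

Let $K\subset\mathbb R^n$ be the closed set of vectors whose entries, after zeros are deleted, change sign at most $\nu-1$ times. It contains every vector with at most $\nu$ nonzero entries. A solution of (9) is *tame* if $w(t)\notin\operatorname{int}K$ for all $t\ge0$ at which it is defined.

We speak of the *hyperbolic case* if $\lambda^n=\sigma$ has no imaginary root, and of the *center case* otherwise. In the center case $n$ is even, $\sigma=(-1)^{n/2}$ and $\nu=n/2-1$.

**Lemma 4.** *Let $J\subset\{1,\dots,n\}$ with $|J|\le\nu$, and let $M,\kappa>0$. There is $M'$ such that every solution of (9) with*
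$$|y(0)|\le M,\qquad |w_i(0)|\le M\ \ (i\notin J),\qquad \|w(0)\|\ge M'$$
*fails to be tame and escapes before time $\kappa$.*

**Lemma 5.** *Tame solutions exist and are bounded on $[0,\infty[$, uniformly for initial data in bounded sets. In the hyperbolic case, $w\to0$ along a sequence of times tending to infinity.*

**Lemma 6.** *Let $|J|=\nu$. For any prescribed $y(0)$ and $w_i(0)$, $i\notin J$, the remaining entries of $w(0)$ can be chosen so that the solution is tame. All such choices are bounded when the prescribed data are bounded.*

**Lemma 7.** *In the center case, for all $c,A\in\mathbb R$, equation (9) has exactly one bounded even solution $y_A$ with $y_A(0)=A$. Its initial data are continuous in $A$, and it is bounded uniformly for bounded $(A,c)$. Every solution bounded on $\mathbb R$ is periodic or constant, and is a translate of some $y_A$.*

*Proof of Theorem 3.* The adjoint of the linearization of (7) is $\dot\zeta_1=-\sigma g'(x_1)\zeta_n$, $\dot\zeta_{i+1}=-\zeta_i$. Since $g'>0$, all components vanish on an interval as soon as one does. So Assumption 1 holds.

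(a) Fix $r>0$ and $J\subset I$ with $|J|=\nu$. Given $x\in B_r$, Lemma 6 provides an input $u$, supported on $J$, whose held solution is tame. By Lemmas 5 and 6, the input and the solution are bounded in terms of $r$.

For each input $u$, the plant has exactly one equilibrium,
$$z(u)=(e,-u_1,\dots,-u_{n-1}),\qquad \sigma g(e)+u_n=0 .$$
The pairs $(z(su),su)$, $0\le s\le1$, form a path of periodic pairs from $(0,0)$ to $(z(u),u)$. In the hyperbolic case, $z(u)$ is an $\omega$-limit point of the held solution, by Lemma 5.

In the center case, the $\omega$-limit set consists of solutions bounded on $\mathbb R$. By Lemma 7, it contains the initial state of some $y_A$. We extend the path, at the fixed input $u$, by the initial states of $y_{A'}$ for $A'$ between $e$ and $A$. This is possible because $y_e\equiv e$.

In both cases, all states, inputs and orbits involved lie in a ball $B_R$ with $R$ depending only on $r$. By Lemma 3, no trap for $(B_R,B_R)$ contains $x$. Theorem 2 gives full resilience.

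(b) Since $m<\nu\le n-1$, there is an index $j<n$ outside $I$. Put $J:=I\cup\{j\}$, so that $|J|\le\nu$. Consider the open unit ball centered at the state with $x_{j+1}=R$ and all other entries zero.

On this ball, and for every input, $y(0)$ and the $w_i(0)$ with $i\notin J$ are bounded independently of $R$, whereas $w_j(0)\ge R-1$. For large $R$, Lemma 4 gives escape before time $\kappa$. Under any logic, a solution starting in the ball is still there at some small time $h_0>0$. The attack $[h_0,h_0+\kappa[$ then causes escape. □

**Remark 3.** When $m<\nu$, part (b) also excludes global stabilization with a positive lower bound on the inter-sampling times common to all initial states, even without DoS. □

## VI. Conclusions

Under Assumption 1, traps are the only obstruction to full resilience with a hold actuator. Finite escape times are compatible with tolerating every DoS level. For the chains (7), the deciding quantity is the number of inputs relative to the number of unstable eigenvalues, and there is no intermediate degree of tolerance.

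The constructed logic uses an exact model and exact measurements. We have not estimated its sampling period or its robustness to noise, and (6) shows that any logic may need very high precision at large states. Outside the family (7), Theorem 2 does not decide which individual levels can be tolerated when the transients are allowed to grow with the level.

## VII. Appendix

**Proof of Lemma 1.** An interval of length $d$ meets at most $d/T_f+2$ frames. At most $1+\eta+\ell T_f/\tau_D$ attacks meet $\ell$ consecutive frames. By (2), the number of these frames that are hit is at most
$$\frac\kappa{T_f}+2(1+\eta)+\ell\Big(\frac1\tau+\frac{2T_f}{\tau_D}\Big).$$
This is less than $\ell$ if $T_f$ is chosen small and then $\ell$ large. ∎

**Proof of Lemma 2.** The pairs $(\bar x(0),\bar u)$ in question form a compact set. At each pair, the linearized input-to-endpoint map is onto. By density, it remains onto when restricted to step functions on a sufficiently fine dyadic partition. This property is open in the pair and persists under refinement, so one partition, with $q$ pieces, serves for all pairs.

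Near a given pair, restrict the input correction to an $n$-dimensional subspace on which the linearized map is invertible. The implicit function theorem gives a correction achieving $x(T_f)=\bar x(T_f)$. It is $C^1$ in $(x(0),\bar x(0),\bar u)$ and vanishes when $x(0)=\bar x(0)$. A finite cover gives (a). Gronwall's inequality on a compact neighborhood of $\mathcal X\times\mathcal U$ gives (b), after reducing $\delta_0$. ∎

**Proof of Lemma 3.** Let $\mathcal C$ be a trap. Consider a held solution, with input in $\mathcal U$, that stays in $\mathcal X$ and has visited $\mathcal C$ by time $t$. Applying (4) at its last visit up to time $t$ shows that it visits $\mathcal C$ during $[t,t+T_{\mathcal C}]$.

Let $\mathcal P'$ consist of the pairs in $\mathcal P$ whose orbit meets $\mathcal C$. Such an orbit also meets the open set $\Omega$, so $\mathcal P'$ is open in $\mathcal P$. By periodicity it meets $\mathcal C$ during $[0,T_{\mathcal C}]$, so $\mathcal P'$ is also closed in $\mathcal P$. Since $(0,0)\notin\mathcal P'$, the set $\mathcal P'$ is empty.

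If $x\in\mathcal C$, its held solution visits $\mathcal C$ in every closed interval of length $T_{\mathcal C}$. Passing to the limit, the orbit of $z$ meets $\mathcal C$, a contradiction. ∎

### A. A linear estimate

Put
$$\alpha:=\frac{p-1}n,\qquad \gamma:=1+\frac{\alpha(n+1)}2,\qquad D(\rho):=\operatorname{diag}\big(\rho^{\alpha((n+1)/2-i)}\big)_{i=1}^n .$$
Consider
$$\dot v_i=v_{i+1}\quad(i<n),\qquad \dot v_n=\sigma a(t)v_1, \tag{10}$$
with $a$ bounded, measurable and positive almost everywhere. The vector $w$ in (9) solves (10) with $a=g'(y)$. A *step matrix* is a product $D(\rho)\Phi D(\rho')$, where $\rho,\rho'>0$ and $\Phi$ is a transition matrix of (10) over an interval of positive length.

**Lemma 8.** *(a) Every step matrix maps $K\setminus\{0\}$ into $\operatorname{int}K$.*

*Moreover, for every compact set of step matrices there are $C,\lambda>0$ such that each product $P$ of $k$ of them satisfies:*

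*(b) $\|Pv\|\ge C^{-1}e^{\lambda k}\|v\|$ if $v\in K$;*

*(c) in the hyperbolic case, $\|Pv\|\le Ce^{-\lambda k}\|v\|$ if $Pv\notin K$.*

*Proof.* (a) This part is classical [13], [14], and we include the argument. The flow induced by (10) on $\Lambda^\nu\mathbb R^n$ has a generator that acts on basis elements by moving one index to the preceding position, cyclically, if that position is vacant. The coefficient is $1$, except for the move $1\to n$, where it is $(-1)^{\nu-1}\sigma a=a$ by (8). These moves lead from any $\nu$-subset to any other. By the Peano–Baker series, all minors of order $\nu$ of a step matrix are positive.

Let $v\in K\setminus\{0\}$. Split the indices into $\nu$ consecutive nonempty blocks, on none of which $v$ changes sign. Then $v$ lies in the span of $\nu$ nonzero nonnegative vectors supported on these blocks. This $\nu$-plane has nonnegative Plücker coordinates, so its image has positive ones.

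Let $z$ be a vector in the image plane, and take indices $i_0<\dots<i_\nu$. Expanding a vanishing determinant gives $\sum_j(-1)^jm_jz_{i_j}=0$, with positive minors $m_j$. If the $z_{i_j}$ alternate weakly in sign, they all vanish. Then $z=0$, because any $\nu$ coordinates determine a vector of the plane. A nonzero $z$ therefore has no such alternation. This is an open condition and implies membership in $K$.

(b) Let $\mu_1\ge\dots\ge\mu_n$ be the singular values of $P$, with $k\ge1$. Constants below depend only on the compact set.

The matrix $\Lambda^\nu P$ is a product of $k$ matrices whose entries lie in a fixed compact subset of $]0,\infty[$. Hence its entries have uniformly bounded ratios. By Birkhoff's theorem [18], such factors contract the Hilbert projective metric of the positive orthant by a uniform ratio less than one. Thus $\Lambda^\nu P$ is exponentially close, relative to its norm, to a matrix of rank one. The ratio of its two largest singular values is $\mu_\nu/\mu_{\nu+1}$, so
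$$\mu_\nu/\mu_{\nu+1}\ge c_1e^{\lambda_1k},\qquad c_1,\lambda_1>0 . \tag{11}$$

For a unit vector $v\in K$, let $\omega$ be the nonnegative unit $\nu$-vector of the plane constructed in (a). Since the entries of $\Lambda^\nu P$ are comparable,
$$c_2\,\mu_1\cdots\mu_\nu\le\|(\Lambda^\nu P)\omega\|\le\|Pv\|\,\mu_1\cdots\mu_{\nu-1}.$$
So $\|Pv\|\ge c_2\mu_\nu$. It remains to show that $\mu_\nu$ grows exponentially.

Let $B(v,\bar v):=\sum_i(-1)^{i-1}v_i\bar v_{n+1-i}$. This form has an orthogonal matrix and is preserved by $D(\rho)$. Along solutions of (10),
$$\frac d{dt}B(v,\bar v)=\big(1+(-1)^{n-1}\big)\,\sigma a\,v_1\bar v_1 .$$

If $n$ is even, $P$ preserves $B$, so $\mu_i\mu_{n+1-i}=1$. Since $\nu\le n/2$, we have $\mu_\nu\mu_{\nu+1}\ge1$. Then (11) gives $\mu_\nu^2\ge c_1e^{\lambda_1k}$.

If $n$ is odd, each factor strictly increases $\sigma B(v,v)$ for $v\ne0$. By compactness, the increase is at least $c_3\|v\|^2\ge c_3\sigma B(v,v)$. The matrix of $\sigma B$ is symmetric and orthogonal, with trace $\sigma(-1)^{(n-1)/2}$. By (8), its eigenvalue $1$ has multiplicity $\nu$. On that eigenspace, $\|Pv\|^2\ge(1+c_3)^k\|v\|^2$. Hence $\mu_\nu^2\ge(1+c_3)^k$.

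(c) Let $S:=\operatorname{diag}((-1)^i)$. By time reversal, $SP^{-1}S$ is a product of $k$ step matrices, from a compact set, for the sign $(-1)^n\sigma$. In the hyperbolic case, the index associated with that sign is $n-\nu$. The numbers of sign changes of $z$ and $Sz$ add up to at most $n-1$. So if $Pv\notin K$, the vector $SPv$ has at most $n-\nu-1$ sign changes. Applying (b) to $SP^{-1}S$ and $SPv$ proves the claim. ∎

By (a), a solution is tame exactly when $w$ never lies in $K\setminus\{0\}$. We also need the following fact:
$$v\in K,\ a\ge0\quad\Longrightarrow\quad(v_2,\dots,v_n,\sigma av_1)\in K . \tag{12}$$
Indeed, a strictly alternating subsequence of length $\nu+1$ on the right would have to use the last entry. By (8), $v_1$ would then have the sign opposite to the first entry of that subsequence. This would give $\nu$ sign changes in $v$.

### B. Rescaling

For a solution of (9), define its *scale*
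$$\rho(t):=\max\Big\{1,\ \max_{0\le i\le n}|y^{(i)}(t)|^{1/(1+i\alpha)}\Big\}.$$
Its *zoom* at time $t$ is $Y(s):=\rho^{-1}y(t+\rho^{-\alpha}s)$, with $\rho=\rho(t)$. The zoom solves
$$Y^{(n+1)}=\sigma g_\rho'(Y)Y',\qquad g_\rho(Y):=\rho^{-p}g(\rho Y).$$
The family $g_\rho$ extends continuously to $g_\infty(Y)=bY^p$, where $b>0$ is the leading coefficient of $g$.

The initial data of a zoom satisfy $\max_{0\le i\le n}|Y^{(i)}(0)|\le1$, with equality if $\rho>1$. These data, together with $\rho\in[1,\infty]$, range over a compact set. We draw two consequences.

First, any sequence of zooms with $\rho\to\infty$ has a subsequence converging to a nonzero solution $Y$ of $Y^{(n)}=\sigma bY^p+\text{const}$. Convergence is uniform, with derivatives, on compact subintervals of the domain of $Y$. Since $Y$ is analytic, $g_\infty'(Y)>0$ almost everywhere, and Lemma 8 applies. Limits of tame solutions are tame, because $\operatorname{int}K$ is open and invariant under positive diagonal scalings.

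Second, there is $\bar s>0$ such that all solutions with data in this compact set exist on $[0,\bar s]$, and the scale changes by at most a factor of two over that interval. Define
$$\hat t_0:=0,\qquad \rho_k:=\rho(\hat t_k),\qquad \hat t_{k+1}:=\hat t_k+\bar s\rho_k^{-\alpha},\qquad W_k:=D(\rho_k)w(\hat t_k).$$
In terms of the zoom at $\hat t_k$,
$$W_k=\rho_k^\gamma\,(Y',\dots,Y^{(n)})(0),\qquad W_{k+1}=D(\rho_{k+1}/\rho_k)\,\Phi_kW_k , \tag{13}$$
where $\Phi_k$ is the transition matrix of (10) over $[0,\bar s]$ for $a=g_{\rho_k}'(Y)$. The step matrices in (13) belong to one compact set, independent of the solution.

**Proof of Lemma 4.** If $W_1\in K\setminus\{0\}$, then (13) and Lemma 8(b) give
$$\sqrt n\,\rho_k^\gamma\ge\|W_k\|\ge C^{-1}e^{\lambda(k-1)}\|W_1\|,\qquad k\ge1 .$$
Thus $\rho_k\to\infty$, and the solution escapes at time
$$\lim_k\hat t_k\le\bar s\rho_0^{-\alpha}+C'\|W_1\|^{-\alpha/\gamma}. \tag{14}$$

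Suppose that the lemma fails along a sequence with $\|w(0)\|\to\infty$. A subsequence of the zooms at time $0$ converges to a nonzero $Y$ with $Y(0)=0$ and $Y^{(i)}(0)=0$ for $i\notin J$. The vector $(Y',\dots,Y^{(n)})$ therefore lies in $K\setminus\{0\}$ at $s=0$, and in $\operatorname{int}K$ at $s=\bar s$.

Far along the subsequence, $W_1\in\operatorname{int}K$ and $\|W_1\|/\rho_0^\gamma$ is bounded away from zero. These solutions are not tame, and their escape times tend to zero by (14). This is a contradiction. ∎

**Proof of Lemma 5.** *Hyperbolic case.* If $w\equiv0$ there is nothing to prove. Otherwise $W_k\notin K$ for all $k$, and Lemma 8(c) gives
$$\|W_k\|\le Ce^{-\lambda k}\|W_0\|.$$

Suppose that $\rho_k$ is large in terms of $|c|$, and consider the zoom at $\hat t_k$. Either $|Y^{(i)}(0)|=1$ for some $i\ge1$, or $|Y(0)|=1$ and then $|Y^{(n)}(0)|\ge b/2$. In both cases $\|W_k\|\ge\min\{1,b/2\}\rho_k^\gamma$. Hence the $\rho_k$ are bounded in terms of the initial data. It follows that $\hat t_k\to\infty$, that the solution is bounded as stated, and that $w(\hat t_k)\to0$.

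*Center case.* Put $\bar n:=n/2$. Let $e$ solve $\sigma g(e)+c=0$, and let $V(y):=\int_e^y(g(z)-g(e))\,dz$, which is positive for $y\ne e$. Differentiation shows that
$$E:=\sum_{j=1}^{\bar n-1}(-1)^{\bar n-j}y^{(j)}y^{(n-j)}+\tfrac12\big(y^{(\bar n)}\big)^2+V(y)$$
is constant. Each term of the sum differs from $(y^{(\bar n)})^2$ by the derivative of a quadratic form in $w$. Hence, for some quadratic form $Q$,
$$E=\big(\bar n-\tfrac12\big)\big(y^{(\bar n)}\big)^2+V(y)+\frac d{dt}Q(w). \tag{15}$$
This yields the following property, which also holds with $g_\infty$ in place of $g$.

(P) *If $E=0$ and the solution is bounded on a half-line, then $(y,w)\to(e,0)$ along it. If $E=0$ and the solution is bounded on $\mathbb R$, then $y\equiv e$.*

For the first statement, (15) makes $V(y)$ integrable, and Barbalat's lemma applies successively to $V(y),y',\dots,y^{(n)}$. The second follows by integrating (15) over $\mathbb R$.

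Suppose now that a sequence of tame solutions with bounded initial data reaches scales $\rho^{(l)}\to\infty$. Zoom each solution at the first time it reaches that scale, and pass to a limit $Y\not\equiv0$. Since $c$ and $E$ are bounded along the sequence, $Y$ is a tame solution of $Y^{(n)}=\sigma bY^p$ with zero energy.

The rescaled data at the original initial times tend to zero. The rescaled initial times must therefore tend to $-\infty$, since otherwise $Y$ would vanish. So $Y$ is bounded on $]-\infty,0]$. By (P), it tends to zero with its derivatives at $-\infty$, and it is unbounded on its forward interval of existence.

If $Y'$ never vanishes, then $Y$ and $Y^{(n)}$ have constant signs. Integrating from $-\infty$ shows that $Y',\dots,Y^{(n)}$ all have the same strict sign. This vector lies in $\operatorname{int}K$, contradicting tameness.

If $Y'(s_0)=0$, put $\tilde Y(s):=Y(2s_0-s)$ and $Z:=Y-\tilde Y$ for $s\ge s_0$. The solution $\tilde Y$ is bounded, and
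$$Z^{(n)}=\sigma aZ,\qquad a=b\sum_{i=0}^{p-1}Y^i\tilde Y^{p-1-i}>0\quad\text{almost everywhere}.$$
At $s_0$, the derivative $Z'$ and all even-order derivatives of $Z$ vanish. So $(Z,\dots,Z^{(n-1)})(s_0)$ has at most $\bar n-1=\nu$ nonzero entries. By Lemma 8(a) and (12),
$$(Z',\dots,Z^{(n)})(s)\in K\qquad\text{for }s\ge s_0 .$$

Now zoom $Y$ at times where its scale tends to infinity. The contribution of $\tilde Y$ vanishes in the limit. We obtain a nonzero tame solution $Y_*$ of $Y_*^{(n)}=\sigma bY_*^p$ with $(Y_*',\dots,Y_*^{(n)})(0)\in K$. This vector is nonzero, for otherwise $Y_*(0)=0$ as well and $Y_*\equiv0$. This again contradicts tameness. ∎

**Proof of Lemma 6.** The bound follows from Lemma 4. For existence, define $\Pi:\mathbb R^n\to\mathbb R^\nu$ by
$$(\Pi v)_k:=\sum_{i=1}^ni^kv_i,\qquad k=0,\dots,\nu-1 .$$
For $v\in K\setminus\{0\}$, some polynomial of degree at most $\nu-1$ has the sign of $v_i$ at every $i$ with $v_i\ne0$. Hence $\Pi v\ne0$.

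For initial data $\xi$ whose solution is not tame, let $t(\xi)\ge0$ be the first time at which $w\in K$. Note that $w$ never vanishes along such a solution. The function $t(\xi)$ is lower semicontinuous because $K$ is closed. It is upper semicontinuous because $w\in\operatorname{int}K$ immediately afterwards. So $F(\xi):=\Pi w(t(\xi))$ is continuous and nowhere zero on the set of non-tame data.

Write $\xi=(z,w_J)$, where $z$ denotes the prescribed data. By Lemma 4, there is a sphere about the origin of $\mathbb R^J$ on which $(sz,w_J)$ is non-tame for all $s\in[0,1]$. On this sphere, $F(z,\cdot)$ is homotopic to $F(0,\cdot)$ through maps into $\mathbb R^\nu\setminus\{0\}$.

Since $\mathbb R^J\subset K$, the map $F(0,\cdot)$ is the restriction of $\Pi$ to $\mathbb R^J$. This is a linear isomorphism and has degree $\pm1$. If no choice of $w_J$ were tame, $F(z,\cdot)$ would extend to the enclosed ball without zeros and would have degree zero, a contradiction. ∎

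**Proof of Lemma 7.** We start with a uniqueness property.

(U) *Two solutions with the same $c$, bounded on $[0,\infty[$, coincide if their vectors $(y,\dots,y^{(n-1)})(0)$ differ in at most $\nu$ entries.*

Indeed, the difference of these vectors starts in $K$ and solves (10), with $a$ taking values in a compact subinterval of $]0,\infty[$. By weak-$*$ compactness, the unit-time transition matrices of all such coefficients form a compact set. By Lemma 8(b), a nonzero difference would be unbounded.

Apply Lemma 6 with $J=\{2,4,\dots,n-2\}$, prescribing $y(0)=A$, $w_n(0)=\sigma g(A)+c$ and $w_i(0)=0$ for odd $i$. The resulting tame solution is even, because (9) is reversible. By Lemmas 5 and 6, it is bounded uniformly for bounded $(A,c)$. By (U), it is the only bounded even solution with value $A$ at $0$. Limits of tame solutions are tame, so boundedness and uniqueness imply continuity in $A$.

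Finally, let $y$ be bounded on $\mathbb R$. If $y'(s)=0$, the initial data of $y(s+t)$ and $y(s-t)$ can differ only in the $\nu$ orders $3,5,\dots,n-1$. By (U), $y$ is symmetric about $s$.

If $y$ had at most one critical point, it would converge at both ends, with $w\to0$ by Barbalat's lemma. Both limits would equal $e$, so $E=0$. Then (P) would give $y\equiv e$, which has infinitely many critical points. So $y$ is symmetric about two distinct points. It is therefore periodic or constant, and it is a translate of some $y_A$. ∎
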